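# One scalar input suffices for local rapid stabilization of the Kuramoto–Sivashinsky equation with arbitrary bounded anti-diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhan, Krstic and Shi stabilize the hinged Kuramoto–Sivashinsky equation locally, at any rate and for every anti-diffusion coefficient $\lambda\in W^{1,\infty}$, with two independent boundary inputs. They need two because one input cannot stabilize the linearization at an unstable double eigenvalue. We prove that the nonlinear equation needs only one scalar input, for every $\lambda\in L^\infty$. The input drives the boundary curvature and displacement in a fixed ratio, $u_{xx}(0,t)=U(t)$ and $u(0,t)=\varepsilon U(t)$, and the Burgers term acts on the modes that the linearization misses. Given $\lambda$ and $T>0$, every sufficiently small $\varepsilon>0$ outside a discrete set works. For such $\varepsilon$, a continuous $T$-periodic state feedback gives local exponential decay at any prescribed rate, and a sampled feedback brings small states exactly to zero at time $T$. When there is a double eigenvalue, the estimates involve the square root of the initial norm, and this exponent is optimal. Neither boundary value can replace the coupled input for all coefficients. The displacement alone cannot give exponential stability at $\lambda=\pi^2$, and the curvature alone cannot give even Lyapunov stability at $\lambda=5\pi^2$.

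## 1. Introduction

### 1.1. Summary of results

Let $\lambda\in L^\infty(0,1)$ be real, and consider the Kuramoto–Sivashinsky (KS) equation
$$
\begin{gathered}
u_t+u_{xxxx}+(\lambda(x)u_x)_x+uu_x=0,\qquad 0<x<1,\\
u(1,t)=u_{xx}(1,t)=0,\qquad u(0,t)=U_1(t),\qquad u_{xx}(0,t)=U_2(t).
\end{gathered}\tag{1.1}
$$
For $\lambda\in W^{1,\infty}$, the main theorem of Bhan, Krstic and Shi [2] gives two linear feedbacks, one for $U_1$ and one for $U_2$, that stabilize (1.1) locally at any rate. At a double eigenvalue, every scalar input misses a mode of the linearization. For constant $\lambda$, this happens at $\lambda=(i^2+j^2)\pi^2$, $i\ne j$, the values excluded from the one-input theorem of Coron and Lü [9].

We show that this obstruction does not survive in the nonlinear plant. We use a single scalar input $U$, with
$$
U_1=\varepsilon U,\qquad U_2=U,\tag{1.2}
$$
where $\varepsilon$ is a constant.

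The linearized plant has finitely many double eigenvalues $\nu_1,\dots,\nu_m$, possibly none. Each has an eigenfunction $\phi_k$ on which (1.2) does not act; see (2.4). Let $P$ be the orthogonal projection onto $\{\phi_1,\dots,\phi_m\}^\perp$, and set
$$
z_k=\langle u,\phi_k\rangle,\qquad [u]=\big(\|Pu\|^2+|z|\big)^{1/2}.\tag{1.3}
$$
On bounded subsets of $L^2(0,1)$ we have $c\|u\|\le[u]\le C\|u\|^{1/2}$. If $m=0$, then $[u]=\|u\|$. Solutions are mild solutions, continuous with values in $L^2(0,1)$, as defined in Section 2.1.

**Theorem 1.1 (One input stabilizes the plant locally at any rate, for every bounded coefficient).** *Let $\lambda\in L^\infty(0,1)$ and $T>0$. There are a set $\mathscr E_\lambda\subset(0,\infty)$, which can accumulate only at $0$, and a number $\varepsilon_1(\lambda,T)>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_1)\setminus\mathscr E_\lambda$ and every $\omega>0$, there is a feedback*
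$$
F(t,u)=\langle h(t),u\rangle+g(t)\Big(\big(\langle f(t),u\rangle+\|Pu\|^2\big)^++\sigma[u]^2\Big)^{1/2},\tag{1.4}
$$
*with $\sigma>0$ and bounded $T$-periodic gains $h,f,g$, which is continuous on $\mathbb R\times L^2$ and locally Lipschitz in $u\neq0$, and there are $\rho_0,C,\delta^*>0$ such that the following hold.*

*(i) For all $t_0\in\mathbb R$ and $\|u_0\|\le\rho_0$, system (1.1)–(1.2) with $U=F(t,u(t))$ and $u(t_0)=u_0$ has a unique solution on $[t_0,\infty)$, and*
$$
[u(t)]\le Ce^{-\omega(t-t_0)}[u_0].\tag{1.5}
$$
*In particular, $\|u(t)\|\le Ce^{-\omega(t-t_0)}\|u_0\|^{1/2}$. If there is no double eigenvalue, $F$ is linear and $\|u(t)\|\le Ce^{-\omega(t-t_0)}\|u_0\|$.*

*(ii) Existence, uniqueness and (1.5) persist if $h,g$ are replaced by continuous $\hat h,\hat g$ with $\|\hat h(t)-h(t)\|+|\hat g(t)-g(t)|\le\delta^*$ for all $t$.*

The ratio $\varepsilon$ does not depend on $\omega$. If the controller may hold a sample of the state, the same actuator achieves exact extinction.

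**Theorem 1.2 (The same input brings small states to rest at time $T$).** *Let $\lambda,T,\varepsilon$ be as in Theorem 1.1. There are $\rho_0,C>0$ and a continuous map $\mathcal K:\{\|u\|\le\rho_0\}\to C([0,T])$, locally Lipschitz away from $0$ and with $\mathcal K(0)=0$, with the following property. Under the sampled feedback*
$$
U(t)=\mathcal K\big(u(jT)\big)(t-jT),\qquad jT\le t<(j+1)T,\quad j=0,1,\dots,
$$
*every initial state with $\|u_0\|\le\rho_0$ gives a unique solution of (1.1)–(1.2), and*
$$
[u(t)]+|U(t)|\le C[u_0]\quad(t\ge0),\qquad u(t)=0\quad(t\ge T).
$$

The third theorem explains the form of the first two. It applies to arbitrary locally integrable inputs, and so to feedbacks of any kind.

**Theorem 1.3 (The square root and the coupling are both needed).**

*(i) Suppose that the plant has a double eigenvalue $\nu$, that $(U_1,U_2)=(c_1U,c_2U)$ for fixed $c_1,c_2\in\mathbb R$, and that $\omega>\max\{0,-\nu\}$. There are $\phi\ne0$ and $c>0$ such that, for every $\eta>0$, a solution with $u(0)=\eta\phi$ can satisfy $\|u(t)\|\le Me^{-\omega t}$ for all $t\ge 0$ only if $M\ge c\eta^{1/2}$.*

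*(ii) Let $\lambda=\pi^2$ and $U_2=0$. There are $c,\delta_0>0$ such that every solution with $u(0)=\eta\sin\pi x$, $\eta>0$, that stays in the ball $\{\|u\|\le\delta_0\}$ satisfies $\|u(t)\|\ge c\eta/(1+t)$.*

*(iii) Let $\lambda=5\pi^2$ and $U_1=0$. There is $\delta_0>0$ such that, for all small $\eta>0$, no solution with $u(0)=\eta(2\sin\pi x-\sin2\pi x)$ stays in $\{\|u\|\le\delta_0\}$ for all $t\ge0$.*

### 1.2. Related work

**A. Boundary control of the KS equation.** Cerpa [4] and Cerpa, Guzmán and Mercado [5] studied the critical coefficients at which the linear equation is not controllable with one boundary input. For the hinged plant with a curvature input and constant noncritical $\lambda$, Coron and Lü [9] proved local rapid stabilization. The one-input design of Munteanu and Krstic [14] for the linear equation excludes the same values. Lhachemi [12] treats critical values by changing the actuation and sensing, and [2] covers all Lipschitz coefficients with two inputs. These designs all act through the linearization. We know of no earlier stabilization of (1.1) by one scalar input at an unstable double eigenvalue.

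**B. Control through quadratic terms.** Recovering missed directions from higher-order terms is the power series method, used for the Korteweg–de Vries equation by Coron and Crépeau [7] and Cerpa [3]. Coron, Rivas and Xiang [10] obtained time-varying feedbacks in this way for a class of critical lengths. The periodic square-root feedback and the gauge (1.3) follow their work. There the missed modes are neutral and the decay rate is not prescribed, whereas here the missed modes may be strongly unstable. The frequency analysis of quadratic drifts appears in Beauchard and Marbach [1] and in Coron, Koenig and Nguyen [8]. The paper [1] also constructs parabolic systems in which quadratic terms restore small-time controllability.

**C. Standard tools.** We use the moment method [11], the source term method [13], and the return method and homogeneous approximation, both described in [6]. The modal formulation and Lemma 2.1(i) follow [2]. We prove the versions that we need.

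### 1.3. Contributions

1. *One input in place of two.* Theorem 1.1 reduces the number of independent inputs in [2] to one and removes the Lipschitz assumption on $\lambda$. Theorem 1.2 adds extinction in finite time.
2. *Nonlinear obstructions.* Theorem 1.3 shows that neither input of [2] works alone for all coefficients. In particular, the restriction in [9] cannot be lifted at $\lambda=5\pi^2$ by any feedback.

The main new idea concerns the shape of the missed modes. Each obeys $\dot z_k=\nu_kz_k+\frac12\int\phi_k'u^2\,dx$. Near the actuated end, for every $\lambda$ and every $k$,
$$
\phi_k'(x)\approx \tfrac12x^2-\varepsilon .
$$
A rapidly oscillating input creates a boundary layer. A layer much thinner than $\sqrt\varepsilon$ decreases $z_k$, while a much wider one, still thin, increases it. Placing such layers at different times separates the modes.

### 1.4. Organization of the paper

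| Section | Result | Role |
|---|---|---|
| 2 | Lemmas 2.1, 2.2 | Identify the missed directions and rescale the plant |
| 3 | Proposition 3.4 | Reach every missed direction at second order |
| 4 | Theorem 1.1 | Construct the periodic feedback |
| 5 | Theorem 1.2 | Construct the sampled feedback |
| 6 | Theorem 1.3 | Prove the obstructions |

### 1.5. Notation

The norm and inner product of $L^2=L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $a^+=\max\{a,0\}$, $s_n=\sqrt2\sin n\pi x$ and $\psi^{[3]}=\psi'''+\lambda\psi'$. The standard basis of $\mathbb R^m$ is $(\mathbf e_k)$. Constants $c,C>0$ may depend on $\lambda,T,\varepsilon$, but not on mode indices.

## 2. One input misses finitely many directions

### 2.1. Plant operator and solutions

Let $A$ be the self-adjoint operator of the form $-\int(\phi''\psi''-\lambda\phi'\psi')$ on $H^2\cap H_0^1$. It has compact resolvent. With
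$$
\mathcal D=\{\psi\in H^3:\ \psi^{[3]}\in H^1,\ \psi(1)=\psi''(1)=0\},
$$
we have $D(A)=\{\phi\in\mathcal D:\phi(0)=\phi''(0)=0\}$ and $A\phi=-(\phi^{[3]})'$. Let $(\varphi_n)$ be an orthonormal eigenbasis with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Put $\alpha_n=\varphi_n^{[3]}(0)$ and $\beta_n=\varphi_n'(0)$. Integration by parts gives
$$
\langle(\psi^{[3]})',\varphi_n\rangle=\alpha_n\psi(0)+\beta_n\psi''(0)-\mu_n\langle\psi,\varphi_n\rangle,\qquad\psi\in\mathcal D.\tag{2.1}
$$
A *solution* of (1.1) on an interval $I$, with locally integrable inputs, is a function $u\in C(I;L^2)$ whose coefficients $u_n=\langle u,\varphi_n\rangle$ are locally absolutely continuous and satisfy
$$
\dot u_n=\mu_nu_n-\alpha_nU_1-\beta_nU_2+\tfrac12\int_0^1\varphi_n'u^2\,dx.\tag{2.2}
$$

**Lemma 2.1 (Spectral data for bounded coefficients).**

*(i) The map $\phi\mapsto(\phi'(0),\phi^{[3]}(0))$ is injective on each eigenspace. In particular, multiplicities are at most two.*

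*(ii) $\mu_n=-n^4\pi^4+O(n^2)$, $\ \|\varphi_n'\|_\infty\le Cn$, and $|\alpha_n|=\sqrt2\,n^3\pi^3+O(n^2)$.*

*Proof.* For an eigenfunction $\phi$, the vector $(\phi,\phi',\phi'',\phi^{[3]})$ solves a first-order linear system with bounded coefficients. Uniqueness for this system proves (i).

Min–max comparison with the constant coefficients $\pm\|\lambda\|_\infty$ gives the expansion of $\mu_n$. The inequalities $\|\varphi_n''\|^2\le|\mu_n|+C\|\varphi_n'\|^2$ and $\|\varphi_n'\|^2\le\|\varphi_n''\|$ then give $\|\varphi_n'\|\le Cn$.

Write $\varphi_n=\sum c_js_j$. Testing the eigenvalue equation with $s_j$ gives $(j^4\pi^4+\mu_n)c_j=j\pi f_j$, where the $f_j$ are the cosine coefficients of $\lambda\varphi_n'$. Thus $\sum f_j^2\le Cn^2$. For large $n$ and $j\neq n$, we have $|j^4\pi^4+\mu_n|\ge c|j-n|(j+n)^3$. By Cauchy–Schwarz,
$$
\sum_{j\ne n}j^a|c_j|\le Cn^{a-2}\sum_{j\ne n}\frac{|f_j|}{|j-n|}\le Cn^{a-1},\qquad a=-1,0,1.
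$$
Hence $|c_n|=1+O(n^{-2})$, $\|\varphi_n'\|_\infty\le Cn$, and
$$
\int_0^1(1-x)\varphi_n\,dx=\sum_j\frac{\sqrt2\,c_j}{j\pi}=\pm\frac{\sqrt2}{n\pi}+O(n^{-2}).
$$
Multiplying $(\varphi_n^{[3]})'=-\mu_n\varphi_n$ by $1-x$ and integrating gives $\alpha_n=\mu_n\int(1-x)\varphi_n+\int\lambda\varphi_n'$. This yields the last expansion. ∎

### 2.2. Splitting of the state

By Lemma 2.1(ii), only finitely many eigenvalues $\nu_1,\dots,\nu_m$ are double. Define
$$
\mathscr E_\lambda=\{\varepsilon>0:\ \varepsilon\alpha_n+\beta_n=0\text{ for some simple eigenvalue }\mu_n\}.\tag{2.3}
$$
Each $n$ contributes at most one point, and $\beta_n/\alpha_n=O(n^{-2})$ for large $n$. So $\mathscr E_\lambda$ can accumulate only at $0$.

For $\varepsilon\ge0$, Lemma 2.1(i) gives a unique $\phi_k=\phi_k^\varepsilon$, affine in $\varepsilon$, with
$$
A\phi_k=\nu_k\phi_k,\qquad\phi_k^{[3]}(0)=1,\qquad\phi_k'(0)=-\varepsilon.\tag{2.4}
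$$
We have $\phi_k''(0)=0$ and $\phi_k'''=1-\nu_k\int_0^x\phi_k-\lambda\phi_k'$. Since $\phi_k'''$ is bounded, the first expansion below holds. For $\varepsilon=0$ it gives $\phi_k'''=1+O(x^2)$, and hence the second:
$$
(\phi_k^\varepsilon)'(x)=-\varepsilon+O(x^2),\qquad(\phi_k^0)'(x)=\tfrac12x^2+O(x^4).\tag{2.5}
$$

The space $H=PL^2$ has an orthonormal basis of eigenfunctions $e_n$. Their eigenvalues $\gamma_1>\gamma_2>\cdots$ are the distinct eigenvalues of $A$, and so do not depend on $\varepsilon$. They satisfy $\gamma_n\sim-\pi^4n^4$ and $\inf_n(\gamma_n-\gamma_{n+1})>0$. Put $b_n=-\varepsilon e_n^{[3]}(0)-e_n'(0)$. Then $|b_n|\le Cn^3$, and
$$
|b_n|\ge cn^3\quad\text{for all }n,\qquad\text{if }\varepsilon>0\text{ and }\varepsilon\notin\mathscr E_\lambda.\tag{2.6}
$$
For large $n$ this follows from Lemma 2.1(ii). At a simple eigenvalue, $b_n\neq0$ by (2.3). At $\nu_k$, the functional $\phi\mapsto\varepsilon\phi^{[3]}(0)+\phi'(0)$ has kernel $\mathbb R\phi_k$, so again $b_n\ne0$.

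Write $u=w+Jz$, where $w=Pu$ and $Jz=\sum z_k\phi_k/\|\phi_k\|^2$. Define the formal series $b=\sum b_ne_n$ and $\mathcal Nf=\frac12\sum(\int fe_n')e_n$. Summing over the modes gives
$$
\|e^{tA}b\|\le Ct^{-7/8},\qquad\|e^{tA}\mathcal Nf\|\le Ct^{-3/8}\|f\|_{L^1},\qquad0<t\le T.\tag{2.7}
$$
Both singularities are integrable. For bounded inputs, (2.2) is therefore equivalent to Duhamel's formula in $C(I;L^2)$. The contraction principle gives local existence and uniqueness when $U$ is a prescribed bounded function. It does so also when $U=F(t,u)$, with $F$ continuous and Lipschitz in $u$ near the initial state, uniformly in $t$.

### 2.3. The rescaled plant

Substituting $(rw,r^2z,rU)$ for $(w,z,U)$ turns (1.1)–(1.2) into
$$
\dot w=Aw+bU+r\mathcal N(v^2),\qquad\dot z_k=\nu_kz_k+\tfrac12\int_0^1\phi_k'v^2\,dx,\qquad v=w+rJz.\tag{2.8}
$$
We call this system $\Sigma_r$. Its state is $X=(w,z)\in H\times\mathbb R^m$, and $[X]^2=\|w\|^2+|z|$. The plant itself is $\Sigma_1$. In the limit system $\Sigma_0$, the equation for $w$ is linear and $z$ is driven quadratically by $w$.

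**Lemma 2.2 (The gauge grows by a bounded factor in one period).** *For every $K>0$ there is $C_K\ge1$ with the following property. Let $r\ge0$, and let $X$ solve $\Sigma_r$ on an interval of length at most $T$ starting at $t_0$. Suppose that $|U|\le K[X]$ whenever $r[X]\le1$, and that $r[X(t_0)]\le1/(2C_K)$. Then $[X(t)]\le C_K[X(t_0)]$ on that interval.*

*Proof.* As long as $r[X]\le1$, we have $\|v\|\le C[X]$ and $r\|v\|^2\le C[X]$. Let $S$ be the supremum of $[X]$ on such a subinterval $[s,s+\tau]$, with $\tau\le1$. By (2.7), on this subinterval
$$
\|w\|\le C[X(s)]+C(K+1)\tau^{1/8}S,\qquad|z|\le C[X(s)]^2+C\tau S^2.
$$
For $\tau$ small, depending on $K$, this gives $S\le C[X(s)]$. Finitely many iterations give $C_K$. The resulting bound implies $r[X]\le1/2$, so by continuity the condition $r[X]\le1$ never fails. ∎

## 3. The Burgers term reaches every missed direction

### 3.1. Pulses and linear null controls

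A *pulse* is a real function $p\in C_c^\infty(\mathbb R)$ such that $\int p(t)e^{-\gamma_nt}dt=0$ for all $n$. This notion does not depend on $\varepsilon$. Translates and derivatives of pulses are pulses.

**Lemma 3.1 (Pulses exist, and the linear part is null controllable).** *Let $0<\tau\le T$.*

*(i) There is a nonzero pulse supported in $(0,\tau)$.*

*(ii) Assume (2.6). For every $w_0\in H$ there is a continuous control, linear in $w_0$ and supported in $[\tau/4,3\tau/4]$, that steers $\dot w=Aw+bU$ from $w_0$ to $w(\tau)=0$. It satisfies $\|U\|_\infty\le e^{C/\tau}\|w_0\|$, with $C$ independent of $\tau$.*

*Proof.* Put $\Lambda_j=1+\gamma_1-\gamma_j$, so that $cj^4\le\Lambda_j\le Cj^4$. Let $E(s)=\prod_j(s-\gamma_j)/\Lambda_j$, and let $E_n$ be the same product without its $n$th factor. The $j$th factor has modulus at most $1+|s-\gamma_1-1|/\Lambda_j$. Hence $|E(s)|+|E_n(s)|\le Ce^{C|s|^{1/4}}$.

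Choose an integer $K$ such that $\Lambda_j\ge2\Lambda_n$ whenever $j>Kn$. In $E_n(\gamma_n)$, each factor with $j\le Kn$ has modulus at least $cn^{-4}$. The product of the others is at least $\exp(-2\Lambda_n\sum_{j>Kn}\Lambda_j^{-1})\ge e^{-Cn}$. Thus $|E_n(\gamma_n)|\ge e^{-Cn^2}$.

Take an even function $\theta\ge0$ of Gevrey order two, supported in $[-1/4,1/4]$ and with integral one. Its transform $\Theta(s)=\int\theta(t)e^{-st}dt$ satisfies $\Theta\ge1$ on $\mathbb R$ and $|\Theta(i\xi)|\le Ce^{-c|\xi|^{1/2}}$. By the Paley–Wiener theorem,
$$
E(s)\Theta(\tau s)e^{-\tau s/2}\quad\text{and}\quad E_n(s)\Theta(\tau s)e^{-\tau s/2}
$$
are the Laplace transforms of real smooth functions $p$ and $\psi_n$ supported in $[\tau/4,3\tau/4]$. The function $p$ proves (i).

Fourier inversion gives $\|\psi_n\|_\infty\le C\int e^{C|\xi|^{1/4}-c|\tau\xi|^{1/2}}d\xi\le e^{C/\tau}$. Set
$$
U=-\sum_n\frac{\langle w_0,e_n\rangle\,e^{\gamma_n\tau/2}}{b_nE_n(\gamma_n)\Theta(\tau\gamma_n)}\,\psi_n .
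$$
Since $\sum_ne^{Cn^2+\gamma_n\tau/2}\le e^{C'/\tau}$, the series converges uniformly and obeys the stated bound. It satisfies $b_n\int Ue^{-\gamma_nt}dt=-\langle w_0,e_n\rangle$ for all $n$, which means $w(\tau)=0$. ∎

### 3.2. Fast pulses concentrate at the actuated end

In the rest of this section, $m\ge1$. For a pulse $p$ and $\varepsilon\ge0$, define its *response*
$$
W_p(t)=\int_{-\infty}^te^{(t-s)A}b\,p(s)\,ds=-\sum_n(\varepsilon\alpha_n+\beta_n)\varphi_n\int_{-\infty}^te^{\mu_n(t-s)}p(s)\,ds.
$$
The response is smooth in $t$ with values in $L^2$, affine in $\varepsilon$, and satisfies $W_{p'}=\partial_tW_p$. By the definition of a pulse, it vanishes outside the convex hull of the support of $p$. It is nonzero if $p\neq0$, because $b_n\ne0$ at a double eigenvalue. Put
$$
I_j(p)=\iint x^{2j}W_p^2\,dx\,dt,\qquad Q_k^\varepsilon(p)=\tfrac12\iint e^{-\nu_kt}(\phi_k^\varepsilon)'\,W_p^2\,dx\,dt .
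$$
If $p$ is supported in $(0,\tau)$, the solution of $\Sigma_0$ with $X(0)=0$ and $U=p$ satisfies
$$
w(t)=0,\qquad z_k(t)=e^{\nu_kt}Q_k^\varepsilon(p),\qquad t\ge\tau.\tag{3.1}
$$

**Lemma 3.2 (Boundary layer estimate).** *Let $\xi\in\mathbb R\setminus\{0\}$, and let $G\in\mathcal D$ be a complex solution of $(G^{[3]})'+i\xi G=0$. Then*
$$
\|x^{j+1}G\|^2\le C|\xi|^{-1/2}\|x^jG\|^2,\qquad j=0,1.
$$

*Proof.* Put $a_0=\|x^jG\|$, $a_1=\|x^{j+1}G'\|$ and $a_2=\|x^{j+2}G''\|$. One integration by parts gives $a_1^2\le a_0a_2+4a_0a_1$, so $a_1^2\le2a_0a_2+16a_0^2$.

Multiply the equation by $\chi\bar G$, where $\chi=x^{2j+4}$, and integrate by parts. There are no boundary terms, since $\chi(0)=\chi'(0)=0$ and $G(1)=G''(1)=0$. We obtain
$$
i\xi\|x^{j+2}G\|^2+a_2^2=-\int G''(2\chi'\bar G'+\chi''\bar G)+\int\lambda G'(\chi\bar G'+\chi'\bar G).
$$
The right side has modulus at most $C(a_2a_1+a_2a_0+a_1^2+a_1a_0)\le\frac14a_2^2+Ca_0^2$. The left side has modulus at least $\frac12(|\xi|\|x^{j+2}G\|^2+a_2^2)$. Therefore $\|x^{j+2}G\|\le C|\xi|^{-1/2}a_0$. To conclude, use $\|x^{j+1}G\|^2\le a_0\|x^{j+2}G\|$. ∎

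**Lemma 3.3 (High derivatives of a pulse have concentrated responses).** *For fixed $\varepsilon\ge0$ and a nonzero pulse $p$,*
$$
\lim_{N\to\infty}\frac{I_{j+1}(p^{(N)})}{I_j(p^{(N)})}=0,\qquad j=0,1.
$$

*Proof.* Let $G_\xi=\int e^{-i\xi t}W_p(t)\,dt$. Its coefficients satisfy
$$
(i\xi-\mu_n)\langle G_\xi,\varphi_n\rangle=-(\varepsilon\alpha_n+\beta_n)\hat p(\xi).
$$
For $\xi\ne0$, the solutions in $\mathcal D$ of the equation in Lemma 3.2 form a two-dimensional space. On this space, $G\mapsto(G(0),G''(0))$ is bijective, because $i\xi$ is not an eigenvalue of $A$. By (2.1), the solution with data $(\varepsilon\hat p(\xi),\hat p(\xi))$ has the same coefficients as $G_\xi$. So Lemma 3.2 applies to $G_\xi$.

Plancherel's identity gives $2\pi I_j(p^{(N)})=\int\xi^{2N}\|x^jG_\xi\|^2d\xi$. Splitting the integral for $I_{j+1}$ at $|\xi|=R$ yields
$$
\frac{I_{j+1}(p^{(N)})}{I_j(p^{(N)})}\le CR^{-1/2}+4^{-N}\,\frac{\int_{|\xi|\le R}\|x^jG_\xi\|^2d\xi}{\int_{|\xi|\ge2R}\|x^jG_\xi\|^2d\xi}.
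$$
The last denominator is positive, since $\xi\mapsto G_\xi$ is entire and not identically zero. Let $N\to\infty$, and then $R\to\infty$. ∎

### 3.3. Two layer widths give both signs

**Proposition 3.4 (Pulses generate all missed directions).** *Let $0<\tau\le T$. There is $\varepsilon_1>0$ such that the following holds for every $\varepsilon\in(0,\varepsilon_1)$. There is a smooth map $\zeta\mapsto p_\zeta$, from a neighborhood of $0$ in $\mathbb R^m$ into a finite-dimensional space of pulses supported in $(0,\tau)$, with*
$$
Q^\varepsilon(p_\zeta)=\zeta .
$$
*By scaling, every vector of $\mathbb R^m$ equals $Q^\varepsilon(p)$ for some pulse $p$ supported in $(0,\tau)$.*

*Proof.* Put $v(t)=(e^{-\nu_kt})_{k\le m}$, $t_l=l\tau/(m+1)$ and $v_l=v(t_l)$. The vectors $v_1,\dots,v_m$ form a basis, by the Vandermonde determinant. By continuity, there is $\delta>0$ with the following property. If $|v_l^\pm\mp v_l|<\delta$ for all $l$, then $(v_l^+)$ is a basis, and the affine functions $c_l$ defined by
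$$
\sum_lc_l(\zeta)v_l^++\sum_lv_l^-=\zeta\tag{3.2}
$$
satisfy $c_l(0)>0$.

Choose $2m$ disjoint open intervals $\mathcal I_l^\pm\subset(0,\tau)$ such that $|v(t)-v_l|\le\delta/2$ on $\mathcal I_l^\pm$. By Lemma 3.1(i), each contains the support of a nonzero pulse $q_l^\pm$.

*Positive directions.* First take $\varepsilon=0$. Let $p$ be the multiple of $(q_l^+)^{(N)}$ with $I_1(p)=4$. The second expansion in (2.5) gives
$$
|Q^0(p)-v_l|\le\delta/2+CI_2(p)/I_1(p).
$$
By Lemma 3.3, this is less than $\delta$ for large $N$. Fix such a pulse and call it $p_l^+$. It remains a pulse for every $\varepsilon$, and $Q^\varepsilon(p_l^+)$ is a polynomial in $\varepsilon$. Hence there is $\varepsilon_1>0$ such that $|Q^\varepsilon(p_l^+)-v_l|<\delta$ for all $l$ and all $0<\varepsilon<\varepsilon_1$.

*Negative directions.* Now fix $\varepsilon\in(0,\varepsilon_1)$. Let $p$ be the multiple of $(q_l^-)^{(N)}$ with $\varepsilon I_0(p)=2$. The first expansion in (2.5) gives
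$$
|Q^\varepsilon(p)+v_l|\le\delta/2+C\varepsilon^{-1}I_1(p)/I_0(p).
$$
By Lemma 3.3, this too is less than $\delta$ for large $N$. Call the resulting pulse $p_l^-$.

Apply (3.2) with $v_l^\pm=Q^\varepsilon(p_l^\pm)$, and set $p_\zeta=\sum_l\sqrt{c_l(\zeta)}\,p_l^++\sum_lp_l^-$. The $2m$ responses have disjoint supports in time, so there are no cross terms. Thus $Q^\varepsilon(p_\zeta)=\zeta$. ∎

## 4. A periodic feedback stabilizes at any rate

Put $\tau=T/(2m+1)$. Let $\varepsilon_1$ be given by Proposition 3.4, or let $\varepsilon_1=1$ if $m=0$. In Sections 4 and 5 we fix $\varepsilon\in(0,\varepsilon_1)\setminus\mathscr E_\lambda$.

Each period consists of $2m+1$ stages of length $\tau$. The first makes $w$ small. Each of the others removes the positive or the negative part of one coordinate $z_k$.

A *law* on a compact time interval is a continuous function $F(t,X)$ with $|F(t,X)|\le K[X]$ for some $K$. It *steers* $S$ into $S'$ if every solution of $\Sigma_0$ on that interval, with $U=F(t,X)$, that starts in $S$ ends in $S'$.

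### 4.1. Limits of perturbed trajectories

**Lemma 4.1 (Approximate trajectories converge to exact ones).** *Let $F$ be a law on $[0,T']$, where $T'\le T$. Let $X^i$ solve $\Sigma_{r_i}$ on this interval with $|U^i-F(t,X^i)|\le\delta_i[X^i]$. Suppose that $r_i,\delta_i\ge0$ tend to zero and that $X^i(0)\rightharpoonup X^0$ weakly. Then a subsequence converges in norm, at every $t\in(0,T']$, to a solution $X$ of $\Sigma_0$ with $U=F(t,X)$ and $X(0)=X^0$.*

*Proof.* By Lemma 2.2, $X^i$ and $U^i$ are uniformly bounded for large $i$. Pass to a subsequence with $U^i\rightharpoonup U$ weak-$*$ in $L^\infty$. Let $X$ solve $\Sigma_0$ with control $U$ and initial state $X^0$.

Fix $t>0$, and consider Duhamel's formula for $w^i(t)$. The free term converges in norm because $e^{tA}$ is compact. The coefficients of the control term converge and are bounded by $C/n$, so this term converges in norm as well. The nonlinear term is $O(r_i)$. Thus $w^i(t)\to w(t)$, and dominated convergence gives $z^i(t)\to z(t)$. Finally, $U^i(t)\to F(t,X(t))$ almost everywhere, which identifies $U$. ∎

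### 4.2. The two kinds of stages

In the next lemma it is essential that $R$ does not depend on $\eta$.

**Lemma 4.2 (A linear stage makes $w$ small and keeps $z$ bounded).** *There is $R>0$ such that, for every $\eta>0$, some law $\langle h(t),w\rangle$ on $[0,\tau]$, with $h\in C([0,\tau];H)$ and $h(0)=h(\tau)=0$, steers $\{[X]\le1\}$ into $\{\|w\|<\eta,\ |z|\le R\}$.*

*Proof.* Take a continuous $\chi:[0,\tau]\to[0,1]$, supported in $[\tau/8,7\tau/8]$ and equal to one on $[\tau/4,3\tau/4]$. For an integer $n_0$ and $\varrho>0$, put
$$
y=\big(e^{-\gamma_nt}\langle w,e_n\rangle\big)_{n\le n_0},\qquad B(t)=(b_ne^{-\gamma_nt})_{n\le n_0},\qquad\Gamma(t)=\varrho I+\int_t^\tau\chi BB^{\mathsf T}ds .
$$
Then $\dot y=BU$. Use the law $U=-\chi B^{\mathsf T}\Gamma^{-1}y$. It gives $\dot y=\dot\Gamma\Gamma^{-1}y$, so $y(t)=\Gamma(t)\xi$ for a constant vector $\xi$. Set
$$
\mathcal E=\xi\cdot y(0)=\varrho|\xi|^2+\int_0^\tau\chi(B\cdot\xi)^2dt .
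$$
The null control $U^*$ of Lemma 3.1(ii) is supported where $\chi=1$, and $y(0)=-\int BU^*dt$. Hence $\mathcal E\le\|U^*\|_{L^2}\mathcal E^{1/2}$. So $\mathcal E\le C$, independently of $n_0$ and $\varrho$, and therefore
$$
\|U\|_{L^2}^2\le C,\qquad|y(\tau)|^2=\varrho^2|\xi|^2\le C\varrho .
$$
By (2.7) and Young's convolution inequality, $\int_0^\tau\|w\|^2dt\le C$. This gives $|z(\tau)|\le R$, with $R$ independent of $n_0$ and $\varrho$.

Since $U=0$ after time $7\tau/8$, we have $|\langle w(\tau),e_n\rangle|\le Cn^3e^{\gamma_n\tau/8}$ whenever $\gamma_n<0$. Taking $n_0$ large and $\varrho$ small gives $\|w(\tau)\|<\eta$. ∎

For $1\le k\le m$ and $\varsigma=\pm1$, define
$$
\Pi_{k,\varsigma}(z)=D\big(z-\varsigma(\varsigma z_k)^+\mathbf e_k\big),\qquad D=\operatorname{diag}(e^{\nu_j\tau}).
$$

**Lemma 4.3 (A nonlinear stage removes one signed coordinate).** *For all $k$, $\varsigma$ and $\eta>0$, there are $L>0$ and $g\in C([0,\tau])$, with $g(0)=g(\tau)=0$, such that the following holds. Under the law*
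$$
U=g(t)\sqrt{\ell(t,X)^+},\qquad\ell(t,X)=\varsigma L^{-1}e^{-\nu_kt}z_k+\|w\|^2,
$$
*system $\Sigma_0$ has exactly one solution starting from each state $(0,z^0)$, and*
$$
\|w(\tau)\|\le\eta|z^0|^{1/2},\qquad|z(\tau)-\Pi_{k,\varsigma}(z^0)|\le\eta|z^0| .
$$

*Proof.* Proposition 3.4 gives a pulse $p^*$, supported in $(0,\tau)$, with $Q^\varepsilon(p^*)=-\varsigma\mathbf e_k$. Approximate it uniformly on $[0,\tau]$ by a nonzero polynomial $p$ with $p(0)=p(\tau)=0$. Put
$$
W(t)=\int_0^te^{(t-s)A}b\,p(s)\,ds,\qquad Z_j(t)=\tfrac12\int_0^t\!\!\int_0^1e^{-\nu_js}\phi_j'W^2\,dx\,ds .
$$
By (2.7), a close enough approximation satisfies $\|W(\tau)\|\le\eta$ and $|D(Z(\tau)+\varsigma\mathbf e_k)|\le\eta$.

We claim that $W(t)\ne0$ for $0<t\le\tau$. Let $i$ be the least integer with $p^{(i)}(t)\ne0$. As $n\to\infty$,
$$
b_n^{-1}\langle W(t),e_n\rangle=\int_0^te^{\gamma_ns}p(t-s)\,ds\sim(-1)^ip^{(i)}(t)|\gamma_n|^{-i-1}\ne0,
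$$
which proves the claim. Since $Z_k(0)=0$, we can therefore choose $L>0$ so large that
$$
d(t):=1+\varsigma Z_k(t)+L\|W(t)\|^2>0\qquad\text{on }[0,\tau].
$$
Set $g=p\sqrt{L/d}$. With $a=(\varsigma z_k^0)^+$, the response to the control $\sqrt a\,p$ is
$$
w=\sqrt a\,W,\qquad z_j=e^{\nu_jt}(z_j^0+aZ_j).
$$
Along it, $L\ell=\varsigma z_k^0+a(d-1)$. Thus $L\ell^+=ad$ and $g\sqrt{\ell^+}=\sqrt a\,p$. So this response solves the closed loop, and it satisfies the stated bounds.

If $z_k^0\neq0$, then $\ell$ stays away from zero along this solution. The law is Lipschitz nearby, which gives uniqueness. Now let $z_k^0=0$. In $\Sigma_0$, the pair $(w,z_k)$ obeys a closed system, with $|U|\le K(\|w\|^2+|z_k|)^{1/2}$. The proof of Lemma 2.2 applies to this pair and forces $w=0$ and $z_k=0$. Uniqueness follows again. ∎

### 4.3. Proof of Theorem 1.1

*Step 1: contraction for $\Sigma_0$.* List the maps $\Pi_{k,\varsigma}$ as $\Pi_1,\dots,\Pi_{2m}$. Define compact sets by $S_0=\{|z|\le R\}$ and $S_i=\Pi_i(S_{i-1})$. Each $\Pi_i$ multiplies every coordinate by a nonnegative number, and $\Pi_{k,\varsigma}$ annihilates the $k$th coordinate when its sign is $\varsigma$. Hence $S_{2m}=\{0\}$.

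We choose open sets
$$
O_i=\{\|w\|<\eta_i,\ \operatorname{dist}(z,S_i)<\eta_i\}
$$
in decreasing order of $i$. Take $\eta_{2m}>0$ with $O_{2m}\subset\{[X]<e^{-\omega T}\}$. Given $\eta_i$, Lemma 4.3 provides a law that steers $\{0\}\times S_{i-1}$ into $O_i$. This law also steers $O_{i-1}$ into $O_i$ for some $\eta_{i-1}>0$. Otherwise, Lemma 4.1 would produce a solution starting in $\{0\}\times S_{i-1}$ and ending outside $O_i$. Finally, Lemma 4.2 provides a law that steers $\{[X]\le1\}$ into $O_0$.

Run the linear law first and then the laws numbered $1,\dots,2m$, and extend periodically. The resulting function $F_0$ is continuous, because each stage vanishes at its endpoints. It has the form (1.4) with $\sigma=0$. During stage $i$, associated with $(k,\varsigma)$, we have $f(t)=\varsigma L^{-1}e^{-\nu_k(t-i\tau)}\phi_k$. Moreover,
$$
F_0(t,rw,r^2z)=rF_0(t,w,z),\qquad r>0,\tag{4.1}
$$
and on $[0,T]$ the law $F_0$ steers $\{[X]\le1\}$ into $\{[X]<e^{-\omega T}\}$.

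*Step 2: contraction for the plant.* The set $\{[X]\le1\}$ is weakly sequentially compact. By Lemma 4.1 and the same argument by contradiction, there is $\delta>0$ with the following property. Every solution of $\Sigma_r$ on $[0,T]$ with
$$
0\le r\le\delta,\qquad [X(0)]\le1,\qquad |U-F_0(t,X)|\le\delta[X]
$$
satisfies $[X(T)]<e^{-\omega T}$.

Now consider a solution of the plant on $[jT,(j+1)T]$ with $0<[u(jT)]\le\delta$ and
$$
|U(t)-F_0(t,u(t))|\le\delta[u(t)].\tag{4.2}
$$
Rescaling with $r=[u(jT)]$ and using (4.1), we obtain
$$
[u((j+1)T)]\le e^{-\omega T}[u(jT)].\tag{4.3}
$$

*Step 3: the closed loop.* Define $F$ by (1.4), with $\sigma>0$ so small that $\sqrt\sigma\,\|g\|_\infty\le\delta/2$. Then $|F-F_0|\le\frac\delta2[u]$. The expression under the square root is locally Lipschitz in $u$ and is at least $\sigma[u]^2$. So $F$ is locally Lipschitz in $u\neq0$, uniformly in $t$. It is jointly continuous, since $f$ jumps only at zeros of $g$.

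Replacing $h,g$ by $\hat h,\hat g$ changes the feedback by at most $C\delta^*[u]$ on $\{[u]\le1\}$. For small $\delta^*$, both the exact and the perturbed feedback therefore satisfy (4.2) on that set. In particular, they satisfy $|U|\le K[u]$ there. The perturbed feedback may jump in time at the ends of the stages, and we solve the equation stage by stage.

For small $\rho_0$, Lemma 2.2 keeps every solution in $\{[u]\le1/2\}$ up to the first multiple of $T$ after $t_0$. It also shows that a solution that reaches zero stays there. Away from zero, the solution exists locally and is unique by Section 2.2. A bounded solution with bounded input has a limit at a finite endpoint, by Duhamel's formula, and so can be continued.

By (4.3), the same argument applies on each later period. This gives a unique global solution. Estimate (4.3) and Lemma 2.2 give (1.5). If $m=0$, only the linear stage is present. ∎

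## 5. A sampled feedback stabilizes in finite time

We first construct a graph over $H$ whose points can be steered to zero. We then use pulses to reach this graph. In this section, $\tau=T/2$.

### 5.1. A graph of null controllable states

**Lemma 5.1 (States on a smooth graph can be brought to rest).** *On a neighborhood of $0$ in $H$, there are smooth maps $\Psi$ into $\mathbb R^m$ and $\mathcal U$ into $C([0,\tau])$, with $\Psi(0)=0$ and $\Psi'(0)=0$, such that the following holds. The control $U=\mathcal U(w_0)$ vanishes at $t=0$, steers the plant from $w_0+J\Psi(w_0)$ to $u(\tau)=0$, and satisfies $[u(t)]+|U(t)|\le C\|w_0\|$.*

*Proof.* We follow the source term method [13]. Put $\rho(t)=e^{-a/(\tau-t)}$, where $a>0$ is chosen below. Consider
$$
\dot w=Aw+bU+\mathcal Nf,\qquad w(0)=w_0,
$$
where $f\in C([0,\tau);L^1)$ and $M:=\sup_t\rho^{-2}\|f\|_{L^1}<\infty$.

Let $q=5/4$ and $t_j=\tau(1-q^{-j})$. On $[t_j,t_{j+1}]$, apply the control of Lemma 3.1(ii) for the initial state $w(t_j)$. Then $w(t_{j+1})$ is due only to the source on this interval, so $\|w(t_{j+1})\|\le CM\rho(t_j)^2$ by (2.7). For $j\ge1$ and $t\in[t_j,t_{j+1}]$, it follows that
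$$
\|w(t)\|+|U(t)|\le CMe^{C_0q^j/\tau}\rho(t_{j-1})^2,
$$
with $C_0$ independent of $a$. Choose $a$ so that $a(2-q^2)\ge C_0q$. The right side is then at most $CM\rho(t_{j+1})\le CM\rho(t)$. Including the first interval, we obtain a linear map $(w_0,f)\mapsto(w,U)$ with
$$
\|w(t)\|+|U(t)|\le C(\|w_0\|+M)\rho(t).\tag{5.1}
$$
The control is continuous, since each piece is supported inside its interval.

Let $Y$ be the Banach space of $u\in C([0,\tau);L^2)$ with $\sup_t\|u\|/\rho<\infty$. For $u\in Y$, let $w$ be given by this linear map with $f=u^2$, and put
$$
z_k(t)=-\tfrac12\int_t^\tau\!\!\int_0^1e^{\nu_k(t-s)}\phi_k'u^2\,dx\,ds .
$$
The map $(w_0,u)\mapsto w+Jz\in Y$ is the sum of a bounded linear map of $w_0$ and a bounded quadratic map of $u$. By the implicit function theorem, it has a fixed point $u$ that depends smoothly on small $w_0$, with $\|u\|_Y\le C\|w_0\|$. This fixed point solves the plant and tends to zero as $t\to\tau$. It satisfies $|z(t)|\le C\|w_0\|^2$. Set $\Psi(w_0)=z(0)$ and $\mathcal U(w_0)=U$, and use (5.1). ∎

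### 5.2. Proof of Theorem 1.2

Let $p_\zeta$ be the pulses of Proposition 3.4. They are supported in $(0,T/(2m+1))\subset(0,\tau)$. If $m=0$, omit $\zeta$ and use the zero control.

For $(r,X^0,\zeta)$ near zero, with $r$ of either sign, consider $\Sigma_r$ with $X(0)=X^0$ and $U=p_\zeta$. At $r=0$ the Duhamel equations are triangular, so their derivative with respect to $X\in C([0,\tau];H\times\mathbb R^m)$ is invertible. The implicit function theorem gives a solution on $[0,\tau]$ that depends smoothly on $(r,X^0,\zeta)$. Denote its final state by $(w^1,z^1)$.

The function
$$
\Psi_r(w)=r^{-2}\Psi(rw)=\int_0^1(1-s)\Psi''(srw)(w,w)\,ds
$$
is smooth in $(r,w)$ near zero, including at $r=0$. Put $\Delta(r,X^0,\zeta)=z^1-\Psi_r(w^1)$. By (3.1),
$$
\Delta(0,0,\zeta)=\operatorname{diag}(e^{\nu_k\tau})\,\zeta .
$$
A second use of the implicit function theorem gives $\delta>0$ and a smooth solution $\zeta(r,X^0)$ of $\Delta=0$, defined on a neighborhood of $\{|r|\le\delta,\ [X^0]\le\delta\}$. For small $\delta$, the corresponding trajectories and controls are uniformly bounded.

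Let $u_0=w_0+Jz^0$ with $0<[u_0]\le\delta^2$. Take
$$
r=[u_0]/\delta,\qquad X^0=(w_0/r,\ z^0/r^2),\qquad\zeta=\zeta(r,X^0).
$$
Then $r\le\delta$ and $[X^0]=\delta$. The control $rp_\zeta$ steers the plant from $u_0$ to $rw^1+J\Psi(rw^1)$ at time $\tau$. From there, the control $\mathcal U(rw^1)$ steers it to zero at time $2\tau=T$.

Let $\mathcal K(u_0)$ be the concatenation of these two controls, and set $\mathcal K(0)=0$. On both intervals, $[u]+|U|\le Cr\le C'[u_0]$. This proves the bound and the continuity of $\mathcal K$ at zero. Away from zero, $\mathcal K$ is a composition of smooth maps with the locally Lipschitz map $u_0\mapsto(r,X^0)$. Solutions with a prescribed input are unique by Section 2.2. After time $T$, both the state and the input are zero. ∎

## 6. The square root and the coupling cannot be removed

### 6.1. Proof of Theorem 1.3(i)

Choose a unit eigenfunction $\phi$ for $\nu$ with $c_1\phi^{[3]}(0)+c_2\phi'(0)=0$. By (2.2),
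$$
\frac d{dt}\big(e^{-\nu t}\langle u,\phi\rangle\big)=\tfrac12e^{-\nu t}\int_0^1\phi'u^2\,dx .
$$
Since $\omega+\nu>0$, the function being differentiated tends to zero as $t\to\infty$. Integration gives $\eta\le\|\phi'\|_\infty M^2/(2(\nu+2\omega))$. ∎

For (ii) and (iii), we correct the missed coordinate by a quadratic form whose derivative does not contain the input. Here $\lambda$ is constant, so we take $\varphi_n=s_n$. Both forms have banded matrices with entries $O(n^{-4})$. Locally in time, $|\dot u_n|\le C(n^4|u_n|+n^3|U_1|+n|U_2|+n)$. The differentiated series therefore converge absolutely, with locally integrable sums. This justifies termwise differentiation and rearrangement.

### 6.2. Proof of Theorem 1.3(ii)

Let $\lambda=\pi^2$ and $U_2=0$. Put $d_n=\pi^4n^2(n^2-1)$ and $a_n=\sqrt2\pi^3n(n^2-1)$. Then
$$
\dot u_n=-d_nu_n+a_nU_1+\tfrac12\int s_n'u^2,\qquad\text{and in particular}\qquad\dot u_1=\frac\pi{\sqrt2}\sum_{n\ge1}u_nu_{n+1}.
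$$
For $n\ge2$, set
$$
\kappa_n=\frac{d_n}{a_n}\Big(\frac{a_{n+1}}{d_n+d_{n+1}}+\frac{a_{n-1}}{d_n+d_{n-1}}\Big).
$$
These numbers are positive and tend to one. Define
$$
V=\frac{\sqrt2}\pi u_1+\sum_{n\ge2}\Big(\frac{u_nu_{n+1}}{d_n+d_{n+1}}-\frac{\kappa_n}{2d_n}u_n^2\Big).
$$
By the choice of $\kappa_n$, and since $a_1=0$, the input cancels from $\dot V$. With $w=u-u_1s_1$, we obtain
$$
\dot V=u_1u_2+\sum_{n\ge2}\kappa_nu_n^2+O\big(\|w\|\,\|u\|^2\big).
$$
Also, $|u_1|\le C|V|+C\|w\|^2$. On a sufficiently small ball, therefore,
$$
\dot V\ge c\|w\|^2-Cu_1^2\ge-C'V^2 .
$$
Since $V(0)=\eta/\pi>0$, comparison gives $V(t)\ge V(0)/(1+C'V(0)t)$. The claim follows because $|V|\le C\|u\|$ on the ball. ∎

### 6.3. Proof of Theorem 1.3(iii)

Let $\lambda=5\pi^2$ and $U_1=0$. The double eigenvalue is $\nu=4\pi^4$. Now put $d_n=n^4-5n^2+2$, so that $\mu_n=\nu/2-\pi^4d_n$. The sequence $(d_n)$ is $-2,-2,38,178,\dots$, so $d_n+d_j\neq0$ for all $n,j\ge1$. The input enters (2.2) through the term $-\sqrt2\pi nU_2$.

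Let $\phi=\pi^{-1}(2\sin\pi x-\sin2\pi x)$ and $\psi_0=\cos\pi x-\cos2\pi x$. Then $z=\langle u,\phi\rangle$ satisfies $\dot z=\nu z+\int\psi_0u^2$.

For $\psi$ in the span of $1,\cos\pi x,\cos2\pi x$, put $\psi_{nj}=\int\psi s_ns_j$. These entries vanish for $|n-j|>2$. Define
$$
\kappa_n(\psi)=\frac{2d_n}n\sum_j\frac{j\,\psi_{nj}}{d_n+d_j},\qquad M_{nj}=\frac{\psi_{nj}-\kappa_n(\psi)\delta_{nj}}{\pi^4(d_n+d_j)}.
$$
The matrix $M$ is symmetric and banded, with entries $O(n^{-4})$, and $\sum_jM_{nj}\,j=0$ for every $n$. Hence the input cancels from the derivative of $V=z+\langle Mu,u\rangle$:
$$
\dot V=\nu V+\int(\psi_0-\psi)u^2+\sum_n\kappa_n(\psi)u_n^2+\int(Mu)'u^2.\tag{6.1}
$$

*The diagonal term.* Direct evaluation gives $\kappa_1(\psi_0)=5/3$ and $\kappa_2(\psi_0)=25/132$. For $n\ge3$ and $i=\pm1,\pm2$, we have
$$
d_n+d_{n+i}=2n(n+i)(n^2+ni+2i^2-5).
$$
Consequently, for $n\ge3$,
$$
\kappa_n(\cos\pi x)=\frac{d_n(n^2-3)}{n^2(n^4-7n^2+9)},\qquad\kappa_n(\cos2\pi x)=\frac{d_n(n^2+3)}{n^2(n^4+2n^2+9)},
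$$
and
$$
\kappa_n(\psi_0)=\frac{3d_n(n^4+5n^2-18)}{n^2(n^4-7n^2+9)(n^4+2n^2+9)}.
$$
Thus $\kappa_n(\psi_0)\ge cn^{-2}$ for all $n\ge1$. Since $\kappa_n(1)=1$, we also have $\kappa_n(1-\cos\pi x)=O(n^{-2})$. We can therefore fix $\delta>0$ such that $\psi=\psi_0-\delta(1-\cos\pi x)$ satisfies $\kappa_n(\psi)\ge0$ for all $n$. For this choice, $\psi_0-\psi\ge2\delta x^2$ on $[0,1]$.

*The cubic term.* The function $Mu$ belongs to $D(A)$, and $\|Mu\|_{H^4}\le C\|u\|$. It satisfies $(Mu)''(0)=0$. By the symmetry of $M$, it also satisfies $(Mu)'(0)=\sqrt2\pi\sum_nn(Mu)_n=0$. Taylor's formula gives $|(Mu)'(x)|\le C\|u\|x^2$.

For small $\delta_0$, identity (6.1) now yields $\dot V\ge\nu V$ on $\{\|u\|\le\delta_0\}$, whatever the input. If $u(0)$ is a small positive multiple of $\phi$, then $V(0)>0$, so $V$ grows exponentially while the solution stays in the ball. Since $V$ is bounded on the ball, the solution cannot stay there for all time. ∎

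## 7. Conclusion

For every bounded anti-diffusion coefficient, one scalar input stabilizes the nonlinear KS equation locally at any rate, and in finite time under sampling. It suffices to couple the two boundary values in a small positive ratio outside a discrete set. Neither boundary value alone works for all coefficients, and at a double eigenvalue the square-root dependence on the initial state is optimal.

At a double eigenvalue, the two-input controller of [2] remains simpler, since it is linear and time-invariant and has a linear estimate. Our ratio $\varepsilon$ depends on $\lambda$ and $T$, our construction uses the missed eigenfunctions exactly, and we give no explicit bound on the region of attraction. We leave open whether a continuous time-invariant feedback through (1.2) can achieve the same rates.
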